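\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newdefinition{Example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{frontmatter}
\title{On periodic $\top$-Stein and $\top$-Sylvester equations with rectangular coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\top$-Stein equation $X=AX^\top B+C$ is a special case of the periodic system $A_kX_kB_k-C_kX_{k+1}D_k=E_k$, $1\le k\le r$, in which $X_{r+1}$ is $X_1$, its transpose, its conjugate or its conjugate transpose. We study this system with no restriction on the sizes of the matrices. First, we factor its determinant and deduce necessary and sufficient conditions for unique solvability. Second, we compute the dimension of the solution space when uniqueness fails.
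\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper deals with the solvability of the $\top$-Stein equation
\begin{equation}\label{stein}
X=AX^\top B+C,\qquad A,B,C,X\in\C^{m\times n},
\end{equation}
and, more generally, of the periodic system
\begin{equation}\label{sys}
A_kX_kB_k-C_kX_{k+1}D_k=E_k,\qquad k=1,\dots,r.
\end{equation}
Here the unknown $X_k$ is $m_k\times n_k$, the right-hand side $E_k$ is $p_k\times q_k$, and all these sizes are arbitrary. The system is closed by $X_{r+1}=X_1$ (the \emph{plain case}), by $X_{r+1}=X_1^\top$ (the \emph{transposed case}), or, over $\C$, by $X_{r+1}=\overline{X_1}$ or $X_{r+1}=X_1^H$. We call it \emph{nonsingular} if it has exactly one solution for every right-hand side.

Lin and Chiang~\cite{LC} (see also~\cite{Chiang}) proved that \eqref{stein} is nonsingular if and only if the eigenvalues of $A^\top B$, listed with multiplicities, satisfy
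\begin{equation}\label{rec}
\lambda_i\neq1\quad\text{for all }i,\qquad \lambda_i\neq\lambda_k^{-1}\quad\text{for all }i<k.
\end{equation}
This theorem has since been extended several times. De Ter\'an and Iannazzo~\cite{DI16} treated the equation
\begin{equation}\label{single}
AXB-CX^\top D=E
\end{equation}
with square coefficients. With Poloni and Robol, they then treated \eqref{single} with rectangular coefficients~\cite{DIPR18}, and systems such as \eqref{sys} in which all matrices are $n\times n$~\cite{DIPR19}. In the latest work on the subject that we know of~\cite{DI25}, the unknowns have a common size and the coefficients are square. The problem of unknowns of different sizes and rectangular coefficients is posed in \cite[Section~5]{DI25}.

We solve this problem for periodic systems. The known criteria for the transposed case require a certain block pencil to be regular. For $r\ge2$ and unequal sizes, regularity is no longer necessary (Example~\ref{ex}), so the answer must take a different form. We attach to the sizes a list of integer intervals, and show that the determinant of \eqref{sys} is the product of one block bidiagonal determinant for each interval and one spectral factor. This gives a nonsingularity criterion over any field, and it determines the sizes for which nonsingular systems exist. We also find the dimension of the solution space of every homogeneous system \eqref{sys}. Such formulas were known for $AX+X^\top B=0$~\cite{DDGMR}, for $AX+BX^\top=0$~\cite{DT}, and for a single equation without transposition~\cite{Kosir}. For \eqref{single} we obtain separate criteria for existence and for uniqueness, whereas \cite{DIPR18} characterizes the two together.

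Our tools come from representations of quivers. The determinants below are semi-invariants of the kind introduced by Schofield~\cite{Schofield}. The list of intervals is a periodic version of Abeasis's diagram of the generic representation of a path~\cite{Abeasis}; generic representations and semi-invariants of cycles are studied in \cite{Ringel,SW}. The splitting of a product of strings into intersections of intervals is Herschend's rule~\cite{Herschend}. We prove what we need of these facts, and the only substantial result we quote is the canonical form in Lemma~\ref{canon}.

The determinant formula and the solvability conditions are proved in Section~2. Section~3 treats the dimension of the solution space, and Section~4 concludes the paper.

\section{Solvability conditions of the periodic system}

Let $\F$ be a field. Matrices may have no rows or no columns. We give the $0\times0$ matrix determinant $1$ and \emph{every nonsquare matrix determinant $0$}. Thus a matrix is invertible exactly when its determinant is nonzero, and the determinant remains multiplicative on direct sums. Linear maps between spaces of matrices are identified with their matrices in the standard bases, and $\sim$ denotes equality up to permutations of rows and columns. An \emph{interval} $J=[a,b]$ is a finite set of consecutive integers, and $|J|$ is its cardinality.

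Let $R>0$ be even. A \emph{cycle} $M$ of period $R$ consists of sizes $d=(d_j)_{j\in\Z}$ and matrices $M_j^{\pm}\in\F^{d_j\times d_{j\pm1}}$ for odd $j$, all $R$-periodic in $j$. Direct sums are formed termwise. For an $R$-periodic sequence $g=(g_j)$ of invertible matrices, the cycle $gM$ with matrices $g_jM_j^\pm g_{j\pm1}^{-1}$ is \emph{equivalent} to $M$. If $N$ is a second cycle of period $R$, with sizes $e$, define
\[
\cL(M,N):\ (Y_j)_{j\ \rm even}\longmapsto
\bigl(M_j^-Y_{j-1}(N_j^-)^\top-M_j^+Y_{j+1}(N_j^+)^\top\bigr)_{j\ \rm odd}
\]
on $R$-periodic sequences with $Y_j\in\F^{d_j\times e_j}$. Setting $Y_{2k-2}=X_k$, we write \eqref{sys} as follows.

\begin{itemize}
\item In the plain case, the operator of \eqref{sys} is $\cL(M,N)$, where $R=2r$ and
\begin{equation}\label{MN}
M^-_{2k-1}=A_k,\quad M^+_{2k-1}=C_k,\quad N^-_{2k-1}=B_k^\top,\quad N^+_{2k-1}=D_k^\top .
\end{equation}

\item In the transposed case, we form one cycle $M$ of period $R=4r$ by using \eqref{MN} and putting $M^\pm_{j+2r}=N^\pm_j$ for $0<j<2r$. Its sizes are
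\[
(d_0,\dots,d_{4r-1})=(m_1,p_1,\dots,m_r,p_r,n_1,q_1,\dots,n_r,q_r).
\]
Let $M'$ be the shifted cycle, $(M')_j^\pm=M^\pm_{j+2r}$. Then $\cL(M,M')$ preserves the condition $Y_{j+2r}=Y_j^\top$. Its restriction $\cL_\top(M)$ to such sequences is the operator of \eqref{sys}. In this case we write $\Gamma=2r+4r\Z$.

\item The other two cases reduce to the plain case by doubling, as in \cite{DIPR19,DI25}. Extend \eqref{MN} to period $4r$ by letting $(M^\pm_{j+2r},N^\pm_{j+2r})$ be $(\overline{M_j^\pm},\overline{N_j^\pm})$ if $X_{r+1}=\overline{X_1}$, and $(\overline{N_j^\pm},\overline{M_j^\pm})$ if $X_{r+1}=X_1^H$. Then $\cL(M,N)$ commutes with the conjugate-linear involution $(Y_j)\mapsto(\overline{Y_{j+2r}})$, respectively $(Y_j)\mapsto(Y_{j+2r}^H)$, and \eqref{sys} is its restriction to the fixed points. Hence $\cL(M,N)$ is the complexification of the real-linear operator of \eqref{sys}. Theorems~\ref{crit} and~\ref{dim} therefore cover these cases, with dimensions taken over $\mathbb R$.
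\end{itemize}

Our conditions involve two kinds of matrices. For an interval $J$, let $T_J(M)$ be the block bidiagonal matrix of the map
\begin{equation}\label{diff}
(x_j)_{j\in J,\ j\ \rm even}\longmapsto(M_j^-x_{j-1}-M_j^+x_{j+1})_{j\in J,\ j\ \rm odd},
\end{equation}
where $x_j\in\F^{d_j}$ and $x_j=0$ for $j\notin J$. Let $Q_M(z)$ be the pencil given by \eqref{diff} with $J=[0,R-1]$, but with $x_R=zx_0$ in place of $x_R=0$. We write simply $T_J$ when all $d_j=1$ and all $M_j^\pm=1$. If $|J|$ is even, then $T_J$ is triangular with determinant $\pm1$. If $|J|$ is odd, it is not square.

We also need two kinds of special cycles. The \emph{string} $S_J$ has in position $j$ the basis $\{v_i: i\in J,\ i\equiv j \bmod R\}$. Its matrices send $v_{i\pm1}$ to $v_i$ for odd $i$, where $v_i=0$ if $i\notin J$. For a square matrix $\Phi$, the \emph{band} $P(\Phi)$ has $M_1^-=\Phi$, and its other matrices in one period are identities.

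\begin{Lemma}\label{split}
The following statements hold.
\begin{enumerate}
\item Up to $\sim$, the matrices $T_J(M)$, $Q_M(z)$ and $\cL(M,N)$ respect direct sums in $M$. Moreover, $\cL(M,N)\sim\cL(N,M)$ and
\[
\cL_\top(M\oplus N)\sim\cL_\top(M)\oplus\cL_\top(N)\oplus\cL(M,N').
\]
\item $\cL(S_J,N)\sim T_J(N)$ and $T_J(S_K)\sim\bigoplus_{c\in R\Z}T_{J\cap(K+c)}$.
\item $\cL_\top(S_{J_1}\oplus\dots\oplus S_{J_\ell})\sim\bigoplus_{i,k=1}^{\ell}\ \bigoplus_{c\in\Gamma,\,c>0}T_{J_i\cap(J_k+c)}$.
\item Row and column operations of determinant $\pm1$ reduce $Q_{P(\Phi)}(z)$, $\cL(P(\Phi),P(\Psi))$ and $\cL_\top(P(\Phi))$ to the direct sum of an identity and, respectively,
\[
\Phi-zI,\qquad Y\mapsto\Phi Y\Psi^\top-Y,\qquad Y\mapsto\Phi Y-Y^\top .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Part~1 follows by partitioning and transposing the unknowns. For the last formula, partition each $Y_j$ into four blocks. The $(1,2)$ blocks form an arbitrary $4r$-periodic sequence, on which $\cL(M,N')$ acts, and they determine the $(2,1)$ blocks.

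In $\cL(S_J,N)$, the rows of the matrices $Y_j$ of one period are labelled by the even $i\in J$. Calling the $i$-th row $x_i^\top$ gives \eqref{diff} for $N$. The rows and columns of $T_J(S_K)$ are labelled by the pairs $(j,i)\in J\times K$ with $c=j-i\in R\Z$, and only pairs with the same $c$ are coupled. This proves part~2.

In part~3, the scalar unknowns and equations are labelled by $(i,a;k,b)$ with $a\in J_i$, $b\in J_k$ and $c=a-b\in\Gamma$. Here $a$ is even for an unknown and odd for an equation. The condition $Y_{j+2r}=Y_j^\top$ identifies $(i,a;k,b)$ with $(k,b;i,a)$. This changes the sign of $c\ne0$, so the labels with $c>0$ are independent coordinates. The equation $(i,a;k,b)$ is the difference of the unknowns $(i,a-1;k,b-1)$ and $(i,a+1;k,b+1)$, absent unknowns being zero. Fixing $i,k,c$ gives $T_{J_i\cap(J_k+c)}$.

For part~4, add all the other block equations to the first one. The sum telescopes to the stated expression in the first unknown, and the other equations are unitriangular in the other unknowns. \qed
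\end{proof}

We now attach a list of intervals to the sizes $d$. Define integers $h_j$, $j\in\Z$, by
\[
h_{-1}=0,\qquad h_j-h_{j-1}=(-1)^jd_j .
\]
Let $L_j$ be the set of integers in $(h_{j-1},h_j]$ for even $j$, and in $(h_j,h_{j-1}]$ for odd $j$. Then $|L_j|=d_j$, of two consecutive sets $L_j$ one contains the other, and $L_{j+R}=L_j+\kappa$ with $\kappa=h_{R-1}$.

A \emph{run} is a pair $(t,J)$, where $t\in\Z$ and $J$ is a nonempty maximal set of consecutive integers $j$ with $t\in L_j$. If $\kappa\neq0$, every run is finite. If $\kappa=0$, a run has either $J=\Z$ or $|J|<R$. Put
\[
\nu(d)=\Bigl|\bigcap_jL_j\Bigr|,
\]
and let $\cR(d)$ be the list, with repetitions, of the intervals $J$ of the finite runs with $0\le\min J<R$. These represent the finite runs modulo the translation $(t,J)\mapsto(t+\kappa,J+R)$. Counting the elements of $L_j$ gives
\begin{equation}\label{count}
d_j=\nu(d)+\sum_{J\in\cR(d)}|J\cap(j+R\Z)|.
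\end{equation}
Put $S(d)=\bigoplus_{J\in\cR(d)}S_J$. The next lemma plays the role that the periodic Schur decomposition plays in \cite{LC}.

\begin{Lemma}\label{dense}
Let $\F=\C$. The cycles equivalent to $S(d)\oplus P(\Phi)$, with $\Phi$ diagonal of order $\nu(d)$, are Zariski dense in the space of cycles with sizes $d$.
\end{Lemma}

\begin{proof}
Label the basis of $\C^{d_j}$ by $L_j$ in increasing order. Let $G_j^\pm$ send the basis vector $t\in L_{j\pm1}$ to the basis vector $t\in L_j$ if there is one, and to zero otherwise. After a permutation of the bases, $G=S(d)\oplus P(I)$. Similar matrices give equivalent bands, and diagonalizable matrices are dense. So it suffices to prove that the map $(g,\Phi)\mapsto g(S(d)\oplus P(\Phi))$, with $\Phi$ arbitrary, has surjective differential at the identity.

Given periodic matrices $W_j^\pm$, we must thus find periodic matrices $Z_j$ with
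\[
Z_jG_j^\pm-G_j^\pm Z_{j\pm1}=W_j^\pm\qquad(j\text{ odd}),
\]
except that the entries of $W_1^-$ in the band block need not be matched, since $\Phi$ accounts for them.

Fix a row label $u$ and a column label $t$, and put $\mathcal K=\{j: u,t\in L_j\}$. Let $z_j$ be the $(u,t)$ entry of $Z_j$ for $j\in\mathcal K$, and let $z_j=0$ otherwise. The $(u,t)$ entries of the equations prescribe $z_j-z_i$ whenever
\[
j\text{ is odd},\quad i=j\pm1,\quad u\in L_j,\quad t\in L_i .
\]
Since $L_i$ and $L_j$ are nested, at least one of $i,j$ lies in $\mathcal K$. The equations therefore split according to the maximal sets of consecutive integers in $\mathcal K$.

Let $[a,b]$ be such a set, and suppose it is finite. We claim that if $u\ge t$, no equation joins $a-1$ to $a$. Suppose one does. If $a$ is even, then $u\in L_{a-1}$, so $h_{a-1}<t\le u\le h_{a-2}$. If $a$ is odd, then $t\in L_{a-1}$, so $h_{a-2}<t\le u\le h_{a-1}$. In both cases $a-1\in\mathcal K$, a contradiction. In the same way, if $u\le t$, no equation joins $b$ to $b+1$. Indeed, such an equation would give $h_{b+1}<u\le t\le h_b$ for even $b$, and $h_b<u\le t\le h_{b+1}$ for odd $b$.

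Thus at least one end of $[a,b]$ is free, and the equations can be solved by substitution from the other end. The translation $(j,u,t)\mapsto(j+R,u+\kappa,t+\kappa)$ permutes these finite subsystems freely. Solving one in each orbit and translating gives a periodic solution.

The remaining possibility is $\kappa=0$ and $\mathcal K=\Z$. Then $(u,t)$ is a position in the band block, so the equation joining $0$ to $1$ can be dropped. The other $R-1$ equations of a period form a path and are solved by substitution. \qed
\end{proof}

Let $\beta(d)$ be the number of finite runs $(t,J)$ with $0\in J$ and $\min J$ odd, and define
\[
\chi_M(z)=z^{-\beta(d)}\det Q_M(z).
\]
For an equivalence $g$, put $\omega_j=\det g_j$ for odd $j$ and $\omega_j=(\det g_j)^{-1}$ for even $j$. It is immediate from \eqref{diff} that
\begin{equation}\label{weights}
\det T_J(gM)=\Bigl(\prod_{j\in J}\omega_j\Bigr)\det T_J(M),\qquad
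\chi_{gM}=\Bigl(\prod_{j=0}^{R-1}\omega_j\Bigr)\chi_M .
\end{equation}

\begin{Lemma}\label{core}
\begin{enumerate}
\item If $M=S(d)\oplus P(\Phi)$, then $\chi_M(z)=\varepsilon\det(\Phi-zI)$. Here $\varepsilon=\pm1$ if $|J|$ is even for all $J\in\cR(d)$, and $\varepsilon=0$ otherwise.
\item For every $M$ with sizes $d$, $\chi_M$ is a polynomial of degree at most $\nu(d)$.
\item If $\nu(d)>0$, then $|J|$ is even for all $J\in\cR(d)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Up to $\sim$, the pencil $Q_{S_J}(z)$ is obtained from $T_J$ by multiplying by $z$ the entries $(j,j+1)$ with $j+1\in R\Z$. It is not square if $|J|$ is odd. If $|J|$ is even, it is triangular, with determinant $\pm1$ when $\min J$ is even and $\pm z^{|J\cap R\Z|}$ when $\min J$ is odd. When every $|J|$ is even, these exponents add up to $\beta(d)$. Lemma~\ref{split} now gives part~1.

The coefficients of $\det Q_M(z)$ are integer polynomials in the entries of $M$. By part~1, \eqref{weights} and Lemma~\ref{dense}, those of degree outside $[\beta(d),\beta(d)+\nu(d)]$ vanish identically. This proves part~2.

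For part~3, let $t_0$ lie in every $L_j$, and let $i$ be even. If $t\ge t_0$, then $t\in L_i$ and $t\in L_{i+1}$ are both equivalent to $t\le h_i$. If $t\le t_0$, then $t\in L_{i-1}$ and $t\in L_i$ are both equivalent to $t>h_{i-1}$. So every run is a union of disjoint pairs. \qed
\end{proof}

We regard $\chi_M$ as having formal degree $\nu(d)$, so that it has $\nu(d)$ roots in $\overline\F\cup\{\infty\}$ unless it is zero. As usual, $0^{-1}=\infty$ and $\infty^{-1}=0$. For $f=\prod_{i=1}^{\nu}(a_i-b_iz)$ and $\tilde f=\prod_{k=1}^{\tilde\nu}(\tilde a_k-\tilde b_kz)$, put
\[
\rho(f,\tilde f)=\prod_{i,k}(a_i\tilde a_k-b_i\tilde b_k),\qquad
\delta(f)=\prod_i(a_i-b_i)\prod_{i<k}(a_ia_k-b_ib_k).
\]
If $\nu=0$, so that $f$ is a constant, we put $\rho=f^{\tilde\nu}$ and $\delta=1$. If $\tilde\nu=0$, we put $\rho=\tilde f^{\nu}$. Here $0^0=1$. By the fundamental theorem on symmetric polynomials, $\delta$ is an integer form of degree $\nu$ in the coefficients of $f$. Likewise, the resultant $\rho$ is an integer form of degree $\tilde\nu$ in the coefficients of $f$ and of degree $\nu$ in those of $\tilde f$.

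The preceding lemmas lead to our main result.

\begin{Theorem}\label{main}
For all sizes, the following are identities between integer polynomials in the entries of the coefficients:
\begin{align}
\det\cL(M,N)&=\pm\,\rho(\chi_M,\chi_N)\prod_{J\in\cR(d)}\det T_J(N)\prod_{K\in\cR(e)}\det T_K(M),\label{detL}\\
\det\cL_\top(M)&=\pm\,\delta(\chi_M)\prod_{J\in\cR(d)}\det T_{J+2r}(M).\label{detT}
\end{align}
\end{Theorem}

\begin{proof}
It suffices to show that the squares of the two sides agree on a Zariski dense set of complex cycles.

We first check that the two sides transform alike under equivalence. Replacing $M$ by $gM$ multiplies the left side of \eqref{detL} by $\prod_{j=0}^{R-1}\omega_j^{e_j}$. By \eqref{weights} and \eqref{count}, the right side is multiplied by
\[
\Bigl(\prod_{j=0}^{R-1}\omega_j\Bigr)^{\nu(e)}\prod_{K\in\cR(e)}\prod_{j\in K}\omega_j=\prod_{j=0}^{R-1}\omega_j^{e_j}.
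\]
The same holds with the roles of $M$ and $N$ exchanged.

In \eqref{detT}, the equivalence acts on unknowns and equations by $Y_j\mapsto g_jY_jg_{j+2r}^\top$ for $0\le j<2r$. The left side is therefore multiplied by
\[
\prod_{j=0}^{2r-1}\omega_j^{d_{j+2r}}\omega_{j+2r}^{d_j}=\prod_{j=0}^{4r-1}\omega_{j+2r}^{d_j}.
\]
By \eqref{weights} and \eqref{count}, so is the right side.

By Lemma~\ref{dense}, we may now assume that $M=S(d)\oplus P(\Phi)$ and $N=S(e)\oplus P(\Psi)$, with $\Phi=\operatorname{diag}(\lambda_i)$ and $\Psi=\operatorname{diag}(\mu_k)$. Put $f=\det(\Phi-zI)$ and $\tilde f=\det(\Psi-zI)$. The map $Y\mapsto\Phi Y\Psi^\top-Y$ has determinant $\prod(\lambda_i\mu_k-1)=\rho(f,\tilde f)$. Hence Lemma~\ref{split} gives
\begin{equation}\label{modelL}
\det\cL(M,N)=\pm\,\eta\,\rho(f,\tilde f)\prod_{J\in\cR(d)}\det T_J(P(\Psi))\prod_{K\in\cR(e)}\det T_K(P(\Phi)),
\end{equation}
where $\eta=\det\cL(S(d),S(e))$. By part~2 of that lemma, $\eta\in\{0,\pm1\}$ and
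\[
\prod_{J\in\cR(d)}\det T_J(S(e))=\pm\eta,\qquad \prod_{K\in\cR(e)}\det T_K(S(d))=\pm\eta .
\]
Write $\chi_M=\varepsilon f$ and $\chi_N=\tilde\varepsilon\tilde f$ as in Lemma~\ref{core}. The right side of \eqref{detL} is then, up to sign, \eqref{modelL} with $\eta$ replaced by $\eta^2\varepsilon^{\nu(e)}\tilde\varepsilon^{\nu(d)}$. If $\varepsilon=0$ and $\nu(e)>0$, then some $T_J(P(\Psi))$ is not square and both sides vanish. The case $\tilde\varepsilon=0$, $\nu(d)>0$ is symmetric. Otherwise the replacement changes at most the sign. This proves \eqref{detL}.

The map $Y\mapsto\Phi Y-Y^\top$ splits into the blocks $\lambda_i-1$ and $\left[\begin{smallmatrix}\lambda_i&-1\\-1&\lambda_k\end{smallmatrix}\right]$, $i<k$, so its determinant is $\delta(f)$. Since $T_J(N')=T_{J+2r}(N)$ for every cycle $N$, Lemma~\ref{split} gives
\begin{equation}\label{modelT}
\det\cL_\top(M)=\pm\,\eta_\top\,\delta(f)\prod_{J\in\cR(d)}\det T_{J+2r}(P(\Phi)),
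\end{equation}
where $\eta_\top=\det\cL_\top(S(d))$. By parts~2 and~3 of that lemma, both $\eta_\top$ and $\prod_J\det T_{J+2r}(S(d))$ equal $\pm1$ if
\begin{equation}\label{parity}
|J\cap(K+c)|\text{ is even for all }J,K\in\cR(d)\text{ and }c\in\Gamma,
\end{equation}
and both vanish otherwise. Finally, $\delta(\chi_M)=\varepsilon^{\nu(d)}\delta(f)=\pm\delta(f)$ by Lemma~\ref{core}. This proves \eqref{detT}. \qed
\end{proof}

Reading off when the factors vanish gives the solvability conditions over any field.

\begin{Theorem}\label{crit}
In the transposed case, the system \eqref{sys} is nonsingular if and only if
\begin{enumerate}
\item $T_{J+2r}(M)$ is square and invertible for every $J\in\cR(d)$; and
\item either $\nu(d)=0$, or $\chi_M\ne0$ and its $\nu(d)$ roots satisfy \eqref{rec}.
\end{enumerate}
In the plain case, it is nonsingular if and only if
\begin{enumerate}
\item $T_J(N)$ and $T_K(M)$ are square and invertible for all $J\in\cR(d)$ and $K\in\cR(e)$; and
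\item $\chi_M\neq0$ if $\nu(e)>0$, $\chi_N\ne0$ if $\nu(d)>0$, and, if both numbers are positive, no root of $\chi_M$ is the reciprocal of a root of $\chi_N$.
\end{enumerate}
\end{Theorem}

We can also say for which sizes these conditions can be met.

\begin{Theorem}\label{sizes}
Let $\F$ have more than three elements.
\begin{enumerate}
\item In the transposed case, a nonsingular system of the given sizes exists if and only if \eqref{parity} holds. In that event $|J|<4r$ for all $J\in\cR(d)$, so each $T_{J+2r}(M)$ is a submatrix of $Q_M(1)$, up to $\sim$.
\item In the plain case, one exists if and only if $|J\cap(K+c)|$, $\nu(e)|J|$ and $\nu(d)|K|$ satisfy the following for all $J\in\cR(d)$, $K\in\cR(e)$ and $c\in R\Z$: the first is even, the second is zero or has $|J|$ even, and the third is zero or has $|K|$ even.
\end{enumerate}
\end{Theorem}

\begin{proof}
If a stated condition fails, then \eqref{modelT} or \eqref{modelL} vanishes for all $\Phi$ and $\Psi$. By Lemma~\ref{dense}, the determinant is the zero polynomial. Conversely, take $\Phi=\lambda I$ and $\Psi=I$ with $\lambda\ne0,\pm1$. For an interval $J$ with $|J|$ even, $T_J(P(\Phi))$ and $T_J(P(\Psi))$ are block triangular with invertible diagonal blocks. Together with part~3 of Lemma~\ref{core}, this shows that \eqref{modelT} or \eqref{modelL} is nonzero.

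It remains to bound $|J|$. Suppose a finite run $(t,J)$, $J=[a,b]$, has $|J|\ge4r$. Then $\kappa\neq0$. Let $\kappa>0$. If $b$ were odd, we would have $h_b<t\le h_{b+1-4r}<h_{b+1}$, so $t\in L_{b+1}$. If $a$ were odd, we would have $h_{a-2}<h_{a-2+4r}<t\le h_{a-1}$, so $t\in L_{a-1}$. Hence $a$ and $b$ are even. If $\kappa<0$, the symmetric argument shows that they are odd. In both cases $|J\cap(J+2r)|=|J|-2r$ is odd, contrary to \eqref{parity}. \qed
\end{proof}

To recover the theorem of Lin and Chiang, take $r=1$, $X_1=X^\top$ and $(A_1,B_1,C_1,D_1)=(A,B,I_m,I_n)$. The matrices in the first condition are then $-I_m$ or $-I_n$, and $\pm\chi_M$ is the characteristic polynomial of the smaller of $AB^\top$ and $B^\top A$. If instead all sizes in \eqref{sys} are equal, then $\cR(d)$ is empty and $\chi_M=\det Q_M$, and we obtain the spectral criterion of \cite{DIPR19}. The next example is covered by none of the earlier results.

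\begin{Example}\label{ex}
Consider the transposed case with $r=2$. Let $X_1$ be $m\times n$, let $E_1$ be $n\times m$, and let $X_2,E_2$ be $n\times n$, where $m>n\ge1$. There are as many scalar equations as unknowns, and
\[
L_0=L_5=[1,m],\qquad L_1=\dots=L_4=[m-n+1,m],\qquad L_6=L_7=[1,n].
\]
If $m>2n$, then $\{0\}\in\cR(d)$ and $T_{\{4\}}(M)$ is not square, so the system is always singular. If $m\le2n$, then $\nu(d)=2n-m$, and $\cR(d)$ consists of $m-n$ copies of each of $[0,5]$ and $[5,8]$. Hence the determinant of the system is
\[
\pm\,\delta(\chi_M)\left(\det C_1\,\det C_2\,\det
\begin{bmatrix}B_1^\top&-D_1^\top&0\\0&B_2^\top&-D_2^\top\\0&0&A_1\end{bmatrix}\right)^{m-n}.
\]
For $m=2n$ we have $\delta(\chi_M)=1$, so $A_2$ does not appear and there are nonsingular systems with $A_2=0$. For these, block rows $3$ and $5$ of $Q_M(z)$ comprise $3n$ rows supported on $2n$ columns. Thus a nonsingular system can have a singular pencil.
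\end{Example}

\section{Dimension of the solution space}

We now turn to systems that need not be nonsingular. Ranks do not change under field extension, so we assume that $\F$ is algebraically closed. Its characteristic is arbitrary. We use the classification of cycles of linear maps due to Nazarova~\cite{Nazarova} and to Donovan and Freislich~\cite{DF}; see \cite[Section~11.1]{GR}.

\begin{Lemma}\label{canon}
Every cycle is equivalent to $S_{J_1}\oplus\dots\oplus S_{J_\ell}\oplus P(\Phi)$ for some nonempty intervals $J_i$ and some invertible, possibly empty, matrix $\Phi$.
\end{Lemma}

Over $\C$, the summands can be computed by Sergeichuk's algorithm~\cite{Serg}. Unlike the intervals in $\cR(d)$, the $J_i$ depend on the entries of the cycle.

Let the Jordan blocks of $\Phi$ have sizes $a_i$ and eigenvalues $\lambda_i$, and let those of $\Psi$ have sizes $b_k$ and eigenvalues $\mu_k$. Put
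\begin{align*}
\gamma(\Phi,\Psi)&=\sum_{\lambda_i\mu_k=1}\min(a_i,b_k),\\
\gamma_\top(\Phi)&=\sum_{i<k,\ \lambda_i\lambda_k=1}\min(a_i,a_k)
+\sum_{\lambda_i=1}\Bigl\lceil\frac{a_i}2\Bigr\rceil
+\sum_{\lambda_i=-1\neq1}\Bigl\lfloor\frac{a_i}2\Bigr\rfloor .
\end{align*}
The last sum is absent in characteristic $2$. The first half of the next lemma is classical, and over $\C$ the second half is contained in \cite{DDGMR}. We give a proof that works in every characteristic.

\begin{Lemma}\label{bands}
For invertible $\Phi$ and $\Psi$, the solution spaces of $\Phi Y\Psi^\top=Y$ and $\Phi Y=Y^\top$ have dimensions $\gamma(\Phi,\Psi)$ and $\gamma_\top(\Phi)$, respectively.
\end{Lemma}

\begin{proof}
The first equation is the Sylvester equation $\Phi Y=Y\Psi^{-\top}$, for which see \cite[Chapter~VIII]{Gant}. In the second, a congruence of $Y$ puts $\Phi$ in Jordan form $\bigoplus\Phi_i$. For $i<k$, the block $Y_{ik}$ determines $Y_{ki}$ and is subject only to $\Phi_iY_{ik}\Phi_k^\top=Y_{ik}$. This accounts for the first sum in $\gamma_\top$.

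It remains to treat one Jordan block, of size $a$ and eigenvalue $\lambda$. The operator is square, so we may compute its cokernel. Identify $\F^{a\times a}$ with $\F[x,y]/((x-\lambda)^a,(y-\lambda)^a)$, so that the operator becomes
\[
\theta:\ f(x,y)\mapsto xf(x,y)-f(y,x).
\]
Since $\theta\bigl(yf(x,y)+f(y,x)\bigr)=(xy-1)f(x,y)$, the range contains the ideal generated by $xy-1$. If $\lambda^2\ne1$, this element is a unit and the cokernel is zero.

If $\lambda^2=1$, the quotient by this ideal is $\F[x,x^{-1}]/((x-\lambda)^a)$. The image of the range in the quotient is spanned by
\[
x^{i+1}-x^{-i}=(x-1)(x^{-i}+\dots+x^i),\qquad i\ge0 .
\]
Equivalently, it is spanned by the elements $(x-1)w^i$, $i\geq0$, where $w=x+x^{-1}-2\lambda=(x-\lambda)^2/x$. These vanish at $\lambda$ to the distinct orders $2i+1$ if $\lambda=1$, and $2i$ otherwise. The cokernel therefore has dimension $\lceil a/2\rceil$ or $\lfloor a/2\rfloor$, respectively. \qed
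\end{proof}

Call a nonempty interval \emph{closed} if both its ends are even, and \emph{open} if both are odd. Write $n_\Phi$ for the order of $\Phi$.

\begin{Theorem}\label{dim}
Let $M$ and $N$ be equivalent to $\bigoplus_iS_{J_i}\oplus P(\Phi)$ and $\bigoplus_kS_{K_k}\oplus P(\Psi)$, as in Lemma~\ref{canon}. Then
\begin{align*}
\dim\ker\cL_\top(M)={}&\#\{(i,k,c): c\in\Gamma,\ c>0,\ J_i\cap(J_k+c)\text{ is closed}\}\\
&+n_\Phi\,\#\{i:J_i\text{ is closed}\}+\gamma_\top(\Phi),\\[1mm]
\dim\ker\cL(M,N)={}&\#\{(i,k,c): c\in R\Z,\ J_i\cap(K_k+c)\text{ is closed}\}\\
&+n_\Psi\,\#\{i:J_i\text{ is closed}\}+n_\Phi\,\#\{k:K_k\text{ is closed}\}\\
&+\gamma(\Phi,\Psi).
\end{align*}
Replacing ``closed'' by ``open'' throughout gives the codimensions of the ranges.
\end{Theorem}

\begin{proof}
The bidiagonal matrix $T_J$ has full rank. Its kernel has dimension $1$ if $J$ is closed and is zero otherwise. Its cokernel has dimension $1$ if $J$ is open and is zero otherwise. All matrices of $P(\Phi)$ are invertible, so changing bases successively along $J$ turns $T_J(P(\Phi))$ into $n_\Phi$ copies of $T_J$.

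Now decompose the operators by Lemma~\ref{split}. Two strings contribute the intersection terms. A string and a band contribute the terms with $n_\Phi$ or $n_\Psi$, since translation by $2r$ preserves parity. The bands contribute square operators, whose kernels, and hence cokernels, have the dimensions given by Lemma~\ref{bands}. \qed
\end{proof}

For the single equation \eqref{single}, uniqueness can be decided without the canonical form. Here $R=4$ and
\[
Q(z)=Q_M(z)=\begin{bmatrix}A&-C\\-zD^\top&B^\top\end{bmatrix}.
\]
For matrices $F,G,H$ of compatible sizes, put
\[
U(F;G,H)=\{x: Fx=0,\ Gx\in\operatorname{range}H\}.
\]

\begin{Theorem}\label{inj}
Let $X$ be $m\times n$ and $E$ be $p\times q$, with $m,n,p,q\geq1$. Equation \eqref{single} has at most one solution for every $E$ if and only if the following conditions hold:
\begin{enumerate}
\item $Q(z)$ has full column rank over $\F(z)$;
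\item the nonzero finite eigenvalues of $Q(z)$, listed with algebraic multiplicities, satisfy \eqref{rec};
\item each of the following four pairs contains a zero subspace:
\begin{gather*}
(\ker A,\ \ker C),\qquad \bigl(U(A;D^\top,B^\top),\ U(D^\top;A,C)\bigr),\\
(\ker B^\top,\ \ker D^\top),\qquad\bigl(U(B^\top;C,A),\ U(C;B^\top,D^\top)\bigr).
\end{gather*}
\end{enumerate}
It has at least one solution for every $E$ if and only if the same conditions hold with $(A,B,C,D)$ replaced by $(A^\top,B^\top,D,C)$.
\end{Theorem}

\begin{proof}
Decompose $M$ as in Lemma~\ref{canon}. Scaling rows and columns by powers of $z$ turns $Q_{S_J}(z)$ into $T_J$. So condition~1 says that no $J_i$ is closed, and the nonzero finite eigenvalues of $Q(z)$ are those of $\Phi$, with the same multiplicities. Consequently condition~2 says that $\gamma_\top(\Phi)=0$.

Suppose some $J_i$ is closed. If $|J_i|\ge3$, then $J_i\cap(J_i+2)$ is closed. If $J_i=\{a\}$, then $d_{a+2}\ge1$, so either $n_\Phi>0$ or $J_i\cap(J_k+c)=\{a\}$ for some $k$ and some $c\in\Gamma$. The sign of $c$ is immaterial, as we may exchange $i$ and $k$. By Theorem~\ref{dim}, the kernel is nonzero in each case. Hence condition~1 is necessary, and we assume it from now on.

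A closed intersection must now take its left end from one string and its right end from the other. It thus comes from strings $J=[a,b]$ and $K=[a',b']$, with $a,b'$ even and $b,a'$ odd, and from some $c\in2+4\Z$ with
\[
0\le b'+c-a\le\min(|J|,|K|)-2 .
\]
Such a $c$ exists if and only if either $b'\not\equiv a\pmod 4$, or $b'\equiv a\pmod4$ and $|J|,|K|\ge4$.

The subspaces in condition~3 split over the summands of $M$ and vanish on the band. By the definition of a string, $\ker A\ne0$ exactly when some string has right end $\equiv0\pmod4$, and $\ker B^\top\ne0$ exactly when one has right end $\equiv2$. In the same way, $\ker D^\top$ and $\ker C$ detect left ends $\equiv0$ and $\equiv2$. So the two pairs of kernels describe the first alternative.

For a string $K$ with right end $b'\equiv0$, the vector $D^\top v_{b'}=v_{b'-1}$ lies in the range of $B^\top$ exactly when $b'-2\in K$, that is, when $|K|\ge4$. Hence $U(A;D^\top,B^\top)$ detects strings with right end $\equiv0$ and at least four elements. Likewise $U(D^\top;A,C)$, $U(B^\top;C,A)$ and $U(C;B^\top,D^\top)$ detect such strings with left end $\equiv0$, right end $\equiv2$ and left end $\equiv2$, respectively. So the other two pairs describe the second alternative, and Theorem~\ref{dim} gives the first assertion.

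The second assertion follows because the adjoint of $X\mapsto AXB-CX^\top D$ with respect to the form $\operatorname{tr}(Y^\top X)$ is $Y\mapsto A^\top YB^\top-DY^\top C$. \qed
\end{proof}

For the $\top$-Stein equation \eqref{stein}, the matrices $C_1$ and $D_1$ are identities, so no string has an even left end. Moreover, $Q(z)$ is equivalent to $I\oplus(B^\top A-zI)$. By Theorem~\ref{dim}, a consistent equation \eqref{stein} therefore has an affine space of solutions of dimension $\gamma_\top(\Phi)$, where $\Phi$ is the invertible part of the Jordan form of $A^\top B$. Condition \eqref{rec} is the statement that this number is zero.

\section{Conclusion}

We have extended the solvability conditions of the $\top$-Stein equation to periodic systems with unknowns and coefficients of arbitrary sizes. The spectral condition \eqref{rec} survives, but it applies to the polynomial $\chi_M$ and must be supplemented by the invertibility of block bidiagonal matrices selected by the sizes. We have also determined the dimensions of the kernel and the cokernel of every such system.

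These results cover all systems of two-term equations in which each unknown occurs at most twice. Indeed, a chain of equations can be closed by an empty equation, and transposes and conjugates can be moved to the last equation as in \cite{DIPR19,DI25}. For equal square sizes, the nonsingularity of a general system reduces to this situation~\cite{DIPR19}. For unequal sizes, systems in which an unknown occurs three or more times are not covered here.

\end{document}
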